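\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eig}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Reweighting the Frequencies: A Short Proof of the\\ PromptSplit Eigenvalue Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PromptSplit method of Lotfian, Jalali and Farnia compares two prompt-guided generative models through the spectrum of a kernel covariance difference. Its main theorem states that random Fourier features of dimension $r$ recover this spectrum with $\ell_2$ error $\mathcal{O}(1/\sqrt r)$ and a sub-Gaussian tail, whatever the sample sizes. The original argument applies the Hoffman--Wielandt inequality to two non-symmetric matrices, for which that inequality can fail by an arbitrarily large factor. In this work, we give a short and complete proof of the theorem with its stated constant. We bound the error by a deterministic expression with one free weight per frequency, condition on the event that the error is large, and read the weights off the conditional densities. The proof uses no concentration inequality, and the only perturbation result it cites is the Hoffman--Wielandt inequality for symmetric matrices.
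\end{abstract}

\section{Introduction}

Spectral methods locate the differences between two generative models by diagonalizing a difference of kernel covariance operators \cite{ken,finc}. PromptSplit \cite{promptsplit} does this for joint prompt--output data. Given $n$ samples from one model, $m$ from the other and a parameter $\eta>0$, it forms a block kernel matrix $K$ of order $n+m$. For large datasets it replaces $K$ by a random-feature proxy $\widetilde K$ of dimension $r$. The main guarantee \cite[Theorem~1]{promptsplit} is that, with probability at least $1-\delta$, the sorted eigenvalues satisfy
\begin{equation}\label{eq:target}
\bigl\|\eig(K)-\eig(\widetilde K)\bigr\|_2\le\sqrt{\frac{8+8\eta^2}{r}}\,\Bigl(1+\sqrt{2\log\tfrac1\delta}\Bigr).
\end{equation}

The argument in \cite{promptsplit} bounds $\|K-\widetilde K\|_F$ by a Hoeffding inequality in Hilbert space. It then invokes the Hoffman--Wielandt inequality, on the grounds that both matrices are symmetric. However, their off-diagonal blocks have opposite signs, and Section~\ref{sec:examples} shows that no constant multiple of $\|K-\widetilde K\|_F$ bounds the eigenvalue error. An earlier analysis that accounts for the asymmetry \cite{finc} gives the slower rate $(\log(n+m)/r)^{1/4}$. We know of no earlier complete proof of \eqref{eq:target}. This leaves the question: \emph{does \eqref{eq:target} hold as stated, and can it be proved by elementary means?}

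We answer both parts affirmatively, in two steps. First, we choose coordinates in which the exact matrix is symmetric. Symmetry of one of the two matrices is enough to compare their eigenvalues, and in these coordinates the proxy is an average of independent matrices with bounded second moment. Second, we observe that slightly reweighting the frequencies moves the spectrum only slightly. This freedom turns the second-moment bound into a sub-Gaussian tail, using just the Cauchy--Schwarz inequality and $1-x\le-\log x$.

Altogether, this paper (i) proves \eqref{eq:target} for all datasets, including those with singular kernel matrices, (ii) dispenses with the Hilbert-space Hoeffding inequality, one of the two results on which the original argument rests, and (iii) reaches the stated constant with $r/2$ frequencies, where the original argument uses $r$.

\section{Related Works}

\textbf{Random features for model comparison.}
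Random Fourier features are due to Rahimi and Recht \cite{rff}. The signed block kernel matrix comes from the KEN score \cite{ken}, and the statement proved here is that of \cite{promptsplit}. The closest earlier result is the fourth-root guarantee for FINC \cite[Theorem~1]{finc}, whose authors point out that standard perturbation bounds do not apply to this matrix. KODA \cite{koda} symmetrizes a similar block matrix by a matrix square root, and obtains a fourth-root bound in a related sampling problem. We use the same symmetrization, but only for the exact matrix, so we never have to perturb a square root.

\textbf{Spectra of sampled kernels.}
Koltchinskii and Gin\'e \cite{kg} studied the $\ell_2$ convergence of such spectra by working in the eigenbasis of the limiting operator, and our change of coordinates is in that tradition. Square-root rates are known for positive kernels \cite{rbd}, and for individual eigenvalues of indefinite kernels under assumptions on the eigenfunctions \cite{araya}. The comparison of a symmetric matrix with a non-symmetric one (Lemma~\ref{lem:kahan}) is due to Kahan \cite{kahan}, as is its proof by triangularization.

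\textbf{Concentration by conditioning.}
The idea of conditioning a product measure on an event, and splitting the logarithm of its probability across coordinates, is Marton's \cite{marton}; see also Dembo \cite{dembo}. Shrinking samples to obtain sub-Gaussian deviations from two moments is familiar from robust mean estimation \cite{cg}. We borrow both ideas but need no theorem from these works. Our weights take the place of Marton's coupling, and they appear only in the analysis.

\section{Preliminaries}

\subsection{Joint Kernels and Random Fourier Features}

Let $z_1,\dots,z_n$ be the embedded prompt--output pairs of the first model, and $z_{n+1},\dots,z_N$ those of the second, where $N=n+m$. The prompt and output kernels $k_T,k_X$ are real, continuous, positive semi-definite (PSD), shift-invariant, and equal to $1$ on the diagonal. Let $G\in\R^{N\times N}$ be the Gram matrix of the product kernel $k_T\cdot k_X$ on these points, so that $G_{ii}=1$.

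Let $\mu$ be the product of the spectral probability measures of $k_T$ and $k_X$. For a frequency $\omega$, let $F(\omega)\in\R^{N\times2}$ be the matrix whose rows are the unit vectors
\[
f_i(\omega)=\bigl[\cos(\omega^\top z_i),\ \sin(\omega^\top z_i)\bigr].
\]
The definition of $\mu$ gives the first identity below. The second defines the proxy Gram matrix for independent frequencies $\omega_1,\dots,\omega_q\sim\mu$:
\[
G=\int FF^\top\dmu,\qquad \widetilde G=\frac1q\sum_{\ell=1}^qF(\omega_\ell)F(\omega_\ell)^\top .
\]
In \cite{promptsplit}, ``dimension $r$'' means $q=r/2$ in the description of the method and $q=r$ in the proof. We cover both conventions.

\subsection{Eigenvalue Perturbation}

For a square matrix $M$ with real spectrum, $\eig(M)$ lists the eigenvalues in non-increasing order, with algebraic multiplicity. Recall that $XY$ and $YX$ have the same nonzero eigenvalues, with multiplicity. The Hoffman--Wielandt inequality \cite{hw} states that real symmetric matrices $P,M$ of the same order satisfy
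\begin{equation}\label{eq:hw}
\|\eig(P)-\eig(M)\|_2\le\|P-M\|_F .
\end{equation}

\begin{lemma}[Kahan \cite{kahan}]\label{lem:kahan}
Let $P,M$ be real matrices of the same order. If $P$ is symmetric and $M$ has real spectrum, then $\|\eig(P)-\eig(M)\|_2\le\sqrt2\,\|P-M\|_F$.
\end{lemma}
\begin{proof}
After an orthogonal change of basis, $M$ is upper triangular. Its diagonal part $M_0$ has the same eigenvalues. The symmetric matrix $P-M_0$ agrees with $P-M$ on and below the diagonal, so $\|P-M_0\|_F^2\le2\|P-M\|_F^2$. Apply \eqref{eq:hw} to $P$ and $M_0$.
\end{proof}

\section{Method}

Partition $G$ into blocks according to the two datasets. The PromptSplit matrix, denoted $K_{X,\eta Y|T}$ in \cite{promptsplit}, is
\[
K=\begin{bmatrix}\frac1nG_{XX}&\frac1{\sqrt{nm}}G_{XY}\\[2mm]-\frac\eta{\sqrt{nm}}G_{XY}^\top&-\frac\eta mG_{YY}\end{bmatrix},
\]
and $\widetilde K$ is built from $\widetilde G$ in the same way. Conjugation by $\diag(n^{-1/2}I_n,\,m^{-1/2}I_m)$ turns these matrices into $DG$ and $D\widetilde G$, where
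\[
D=\diag\bigl(\tfrac1nI_n,\,-\tfrac\eta mI_m\bigr),\qquad L:=\sum_{i=1}^N|D_{ii}|=1+\eta .
\]
For any PSD matrix $C$, the spectrum of $DC$ equals that of $C^{1/2}DC^{1/2}$ and is therefore real. The error to be bounded is
\[
\Delta:=\bigl\|\eig(K)-\eig(\widetilde K)\bigr\|_2=\bigl\|\eig(DG)-\eig(D\widetilde G)\bigr\|_2 .
\]

\subsection{Spectral Comparison via Reweighted Frequencies}

We compare both spectra with that of a third matrix, in which the features of frequency $\omega_\ell$ are multiplied by a weight $v_\ell$. Write $\one$ for the all-ones vector in $\R^q$.

\begin{proposition}\label{prop:compare}
There is a matrix-valued function $Z(\omega)$ with $\int\|Z\|_F^2\dmu\le L^2$ such that, almost surely, the following holds for all $v\in\R^q$ simultaneously:
\begin{equation}\label{eq:compare}
\Delta\le\sqrt2\,\Bigl\|\frac1q\sum_{\ell=1}^qv_\ell^2Z(\omega_\ell)-\int Z\dmu\Bigr\|_F+\frac Lq\,\|\one-v\|_2\bigl(\sqrt q+\|v\|_2\bigr).
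\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

The choice $v=\one$ already gives $\E\Delta^2\le2L^2/q$.

\subsection{Tail Bound via Conditioning}

Because \eqref{eq:compare} holds for all $v$ at once, the weights may depend on the frequencies. Condition on the event that $\Delta$ is large. Given its predecessors, $\omega_\ell$ then has some density $\rho_\ell$ with respect to $\mu$. The second moment of $v_\ell^2Z(\omega_\ell)$ acquires the factor $v_\ell^4\rho_\ell$, and we cancel it by taking $v_\ell=\rho_\ell^{-1/4}$. Averaging \eqref{eq:compare} with these weights yields the theorem.

\begin{theorem}\label{thm:main}
For all datasets, $\eta>0$, $q\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\bigl\|\eig(K)-\eig(\widetilde K)\bigr\|_2\le(1+\eta)\sqrt{\frac2q}\,\Bigl(1+\sqrt{2\log\tfrac1\delta}\Bigr).
\]
In particular, \eqref{eq:target} holds for both $q=r$ and $q=r/2$.
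\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples explain the scope of the theorem and play no part in its proof. In all of them $n=m=1$ and $\eta=1$.

\textbf{The Frobenius error does not control the spectrum.}
Take Gaussian kernels and $z_1\ne z_2$, and put $c=G_{12}$ and $\tilde c=\widetilde G_{12}$. Then $K=\bigl[\begin{smallmatrix}1&c\\-c&-1\end{smallmatrix}\bigr]$ has eigenvalues $\pm\sqrt{1-c^2}$, and likewise for $\widetilde K$. Almost surely $\tilde c\ne c$, and
\[
\frac{\Delta}{\|K-\widetilde K\|_F}=\frac{|c+\tilde c|}{\sqrt{1-c^2}+\sqrt{1-\tilde c^2}} .
\]
As $z_2\to z_1$, both $c$ and $\tilde c$ tend to $1$ and the right side diverges. The last step in \cite{promptsplit} requires it to be at most $1$.

\textbf{The rate is optimal.}
Fix $z_1\neq z_2$ in the same example. Then $\tilde c$ is an average of $q$ bounded, non-constant i.i.d.\ variables with mean $c\in(0,1)$. By the central limit theorem and the delta method, $\sqrt q\,\Delta$ converges in law to the absolute value of a non-degenerate Gaussian. So the rate $\mathcal O(1/r^2)$, which appears in the prose of \cite{promptsplit} but not in its theorem, cannot hold for $\Delta$.

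\textbf{The theorem concerns Fourier features.}
The proof in \cite{promptsplit} treats Fourier features, as ours does. That paper also describes a sketch by products of Gaussian projections, for which \eqref{eq:target} is false under every deterministic normalization. Take two orthonormal prompt features and two orthonormal output features. Then $\Tr\widetilde K=\gamma\sum_\ell(g_{\ell1}^2g_{\ell2}^2-g_{\ell3}^2g_{\ell4}^2)$ for some $\gamma>0$ and independent standard Gaussians $g_{\ell j}$, so $\E\exp(\Tr\widetilde K)=\infty$. Since $|\Tr\widetilde K-\Tr K|\le\sqrt2\,\Delta$, this expectation would be finite if \eqref{eq:target} held for all $\delta$.

\section{Conclusion}

We derived the PromptSplit eigenvalue bound, with its stated constant, from one deterministic inequality and one conditional expectation. The proof uses only that the feature blocks $F(\omega_\ell)$ are i.i.d.\ and have unit rows, so it also gives a square-root rate for the prompt-free matrices of \cite{ken,finc}. Like the original theorem, the result concerns eigenvalues only. A matching guarantee for the eigenvectors, which identify the prompts on which two models disagree, is a natural next question.

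\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Let $G_v=\frac1q\sum_\ell v_\ell^2F(\omega_\ell)F(\omega_\ell)^\top$. We show that the two terms of \eqref{eq:compare} bound the distances from $\eig(DG_v)$ to $\eig(DG)$ and to $\eig(D\widetilde G)$, respectively.

\medskip
\noindent\textbf{The function $Z$.}
Put $R=G^{1/2}$. By the spectral theorem, $RDR=JA^2$, where $A=|RDR|^{1/2}$ and $J$ is a symmetric orthogonal matrix commuting with $A$. With $R^\dagger$ the pseudoinverse, define
\[
\xi(\omega)=R^\dagger F(\omega),\qquad Z=A\xi\xi^\top A .
\]
Every $u\in\ker G$ has $\int\|F^\top u\|_2^2\dmu=0$, so $F=R\xi$ almost surely. Also, $\Pi:=\int\xi\xi^\top\dmu=R^\dagger GR^\dagger$ is the orthogonal projection onto the range of $R$, which contains the range of $A$. Hence $\int Z\dmu=A^2$.

Let $g_i$ be the $i$th row of $RJ\xi$. Since $Z$ is PSD, $A^2=JRDR$, and $F$ has unit rows,
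\[
\|Z\|_F\le\Tr Z=\Tr\bigl(\xi^\top JRDR\,\xi\bigr)=\Tr\bigl((RJ\xi)^\top DF\bigr)\le\sum_i|D_{ii}|\,\|g_i\|_2 .
\]
Here $\int\|g_i\|_2^2\dmu=(RJ\Pi JR)_{ii}\le G_{ii}=1$. The triangle inequality for mean-square norms gives $\int\|Z\|_F^2\dmu\le L^2$.

\medskip
\noindent\textbf{The first term.}
Write $G_v=RSR$ with $S=\frac1q\sum_\ell v_\ell^2\,\xi(\omega_\ell)\xi(\omega_\ell)^\top$. Moving square factors cyclically gives
\[
\eig(DG)=\eig(RDR)=\eig(JA^2),\qquad
\eig(DG_v)=\eig(RDRS)=\eig(AJAS)=\eig(JASA).
\]
Since $JA^2$ is symmetric and $J$ is orthogonal, Lemma~\ref{lem:kahan} bounds the distance between these vectors by $\sqrt2\,\|ASA-A^2\|_F$. This is the first term of \eqref{eq:compare}.

\medskip
\noindent\textbf{The second term.}
Let $\Psi_v=q^{-1/2}[v_1F(\omega_1),\dots,v_qF(\omega_q)]$, with zero columns appended if it has fewer than $N$ columns. The symmetric matrix $H_v=\Psi_v^\top D\Psi_v$ has the same nonzero eigenvalues as $D\Psi_v\Psi_v^\top=DG_v$. At most $n$ of them are positive and at most $m$ are negative, because $H_v$ is a difference of PSD matrices of ranks at most $n$ and $m$. Thus, for every $v$, the vector $\eig(H_v)$ is $\eig(DG_v)$ with a fixed number of zeros inserted after entry $n$.

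The $(\ell,k)$ block of $H_v$ is $\frac{v_\ell v_k}q\sum_iD_{ii}\,f_i(\omega_\ell)^\top f_i(\omega_k)$, where the sum has Frobenius norm at most $L$. Since $\widetilde G=G_{\one}$, inequality \eqref{eq:hw} gives
\[
\bigl\|\eig(D\widetilde G)-\eig(DG_v)\bigr\|_2\le\|H_{\one}-H_v\|_F\le\frac Lq\,\bigl\|\one\one^\top-vv^\top\bigr\|_F\le\frac Lq\,\|\one-v\|_2\bigl(\sqrt q+\|v\|_2\bigr).
\]
The last step uses $\one\one^\top-vv^\top=(\one-v)\one^\top+v(\one-v)^\top$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\tau(\delta)=L\sqrt{2/q}\,\bigl(1+\sqrt{2\log(1/\delta)}\bigr)$, and let $p$ be the probability of $\mathcal B=\{\Delta>\tau(\delta)\}$. We may assume $p>0$. Put $\QQ=\PP(\,\cdot\mid\mathcal B)$. It suffices to show that $\E_\QQ\Delta\le\tau(p)$, since then $\tau(\delta)<\tau(p)$ and so $p<\delta$.

\medskip
\noindent\textbf{The weights.}
Let $p_\ell=\PP(\mathcal B\mid\omega_1,\dots,\omega_\ell)$, with $p_0=p$. Under $\QQ$, the first $\ell$ frequencies have density $p_\ell/p$ with respect to $\mu^{\otimes\ell}$. So, given its predecessors, $\omega_\ell$ has density $\rho_\ell=p_\ell/p_{\ell-1}$ with respect to $\mu$. Moreover, $\QQ$-almost surely every $\rho_\ell$ is positive and $\prod_\ell\rho_\ell=1/p$. Set $v_\ell=\rho_\ell^{-1/4}$.

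Write $\E_\ell$ for expectation under $\QQ$ given $\omega_1,\dots,\omega_{\ell-1}$, and let integrals run over $\omega_\ell$. For any square-integrable scalar or matrix function $g$ of the frequency,
\begin{equation}\label{eq:tilt}
\E_\ell\bigl[v_\ell^2g(\omega_\ell)\bigr]=\int\sqrt{\rho_\ell}\,g\dmu,\qquad
\E_\ell\bigl\|v_\ell^2g(\omega_\ell)\bigr\|_F^2\le\int\|g\|_F^2\dmu .
\end{equation}
Define $a,b\ge0$ by
\[
a^2=\frac1q\sum_\ell\E_\QQ\int(\sqrt{\rho_\ell}-1)^2\dmu,\qquad b^2=\frac1q\,\E_\QQ\|\one-v\|_2^2 .
\]
Taking $g=1$ in \eqref{eq:tilt} gives $a^2=2-\frac2q\E_\QQ\|v\|_2^2$, and in particular $\E_\QQ\|v\|_2^2\le q$. The quadratic terms in $a^2+2b^2$ cancel, so $1-x\le-\log x$ yields
\begin{equation}\label{eq:budget}
a^2+2b^2=\frac4q\,\E_\QQ\sum_\ell(1-v_\ell)\le\frac1q\,\E_\QQ\sum_\ell\log\rho_\ell=\frac1q\log\frac1p .
\end{equation}

\medskip
\noindent\textbf{Averaging \eqref{eq:compare}.}
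Put $Y_\ell=v_\ell^2Z(\omega_\ell)$. By \eqref{eq:tilt},
\[
\frac1q\sum_\ell Y_\ell-\int Z\dmu=\frac1q\sum_\ell\bigl(Y_\ell-\E_\ell Y_\ell\bigr)+\frac1q\sum_\ell\int(\sqrt{\rho_\ell}-1)Z\dmu .
\]
Under $\QQ$, the martingale differences $Y_\ell-\E_\ell Y_\ell$ are orthogonal, and each has second moment at most $L^2$ by \eqref{eq:tilt}. The first average on the right therefore has expected norm at most $L/\sqrt q$. By Cauchy--Schwarz, the second average has expected norm at most $La$. By Cauchy--Schwarz and $\E_\QQ\|v\|_2^2\le q$, the last term of \eqref{eq:compare} has expectation at most $2Lb$. Combining these bounds with \eqref{eq:budget},
\[
\E_\QQ\Delta\le\sqrt2\,L\Bigl(\frac1{\sqrt q}+a+\sqrt2\,b\Bigr)\le\sqrt2\,L\Bigl(\frac1{\sqrt q}+\sqrt{2(a^2+2b^2)}\Bigr)\le\tau(p).
\]
Finally, if $q\ge r/2$, then $2L^2/q\le4(1+\eta)^2/r\le(8+8\eta^2)/r$, which gives \eqref{eq:target}. \qed

\end{document}
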